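# A Quadratic Lower Bound for Hebbian Learning of Noisy-Or Belief Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how many cases the extended Hebbian method of Peng and Zhou needs to learn a noisy-or network to a fixed accuracy. The networks have a bounded number of nodes and non-zero causal strengths bounded away from 0 and 1. Their difficulty is measured by $\lambda$, the least eigenvalue of the co-occurrence matrix of the potential causes. The best possible learner needs $\Theta(1/\lambda)$ cases in the worst case. We show that the Hebbian method, with fixed uniform initial values and a common learning rate of at most $1/2$, needs $\Omega(1/\lambda^2)$ cases under every preset schedule, even if its iterates are averaged. Choosing each rate from the earlier cases saves at most a logarithmic factor. The example has four nodes. A Liapunov function shows that a constant rate with averaging attains $O(1/\lambda^2)$, so the exponent is exact. Finally, a gated form of the rule, with a lower limit on its denominator and with averaging, attains the optimal $O(1/\lambda)$.

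## 1 Introduction

Noisy-or belief networks attach one probability to each causal link, so that learning these probabilities also reveals the structure. Peng and Zhou[12] used this fact to build an incremental learning method from two Hebbian rules. Their method keeps moving averages of how often each node occurs and how often it is credited with causing another node. The ratio of the two averages estimates a causal strength. In later terminology, this is an instance of the online EM algorithm[2].

The method has one operational parameter, the learning rate. For their larger experiment, Peng and Zhou lowered it in stages from 0.1 to 0.001. They left open how a schedule should be selected, and how many times a fixed database must be repeated. The theory of online EM suggests that a good schedule should make the method as economical as any other. Under regularity conditions, its averaged iterates are asymptotically as accurate as the maximum likelihood estimate[2].

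In this paper we show that this suggestion fails for finite samples, by a factor as large as the optimal sample size itself. Two situations place opposite demands on the learning rate. To tell apart two potential causes that nearly always occur together, the sum of the rates must be large. To retain a rare cause, the sum of the rates must not be large compared with the number of times that cause has occurred. When one network contains both situations, their costs are multiplied. We prove this for all schedules with values in $[0,1/2]$, including schedules that are not monotone and that know the target network and the length of the run. We then prove that, for networks of bounded size with strengths bounded away from 0 and 1, the quadratic loss is the worst possible and can be removed by a small change in the rule.

Section 2 states the model and the rules. Section 3 proves the lower bound, and Section 4 gives the two upper bounds. Section 5 compares the results with earlier work, and Section 6 lists what remains open. Proofs of the lemmas are in the Appendix.

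## 2 Noisy-Or Belief Networks and the Learning Rules

A network has binary nodes $v_1,v_2,\dots$, given in a known order in which the roots come first and causes precede effects. The roots are independent. For a non-root node $v_j$,

$$P(v_j=1\mid v_k,\ k<j)=1-\prod_{k<j}(1-c_{kj}v_k),$$

where $c_{kj}$ is the *causal strength*, and $c_{kj}=0$ means that there is no link. We write $p_i=P(v_i=1)$. The cases $V(1),V(2),\dots$ are independent complete instantiations of the nodes.

Fix $n\ge4$ and $0<\gamma\le1/4$. The class $\mathcal N(\lambda)$ consists of the networks with at most $n$ nodes such that

1) every non-zero causal strength lies in $[\gamma,1-\gamma]$, and

2) the matrix $(E[v_iv_k])$, indexed by all nodes except the last, has least eigenvalue at least $\lambda>0$.

The second condition says that no potential cause is too rare, or too nearly a linear combination of the others. In particular, $p_i\ge\lambda$ for every potential cause.

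The method of Peng and Zhou keeps variables $x_i$ and $w_{ij}$, for non-roots $v_j$ and $i<j$. It estimates $c_{ij}$ by $y_{ij}=w_{ij}/x_i$. With $D_j(t)=1-\prod_{k<j}(1-y_{kj}(t-1)v_k(t))$, its rules are

$$\text{Rule 1:}\quad x_i(t)=(1-\alpha_t)x_i(t-1)+\alpha_tv_i(t),$$

$$\text{Rule 2:}\quad w_{ij}(t)=(1-\alpha_t)w_{ij}(t-1)+\alpha_tv_i(t)v_j(t)\frac{y_{ij}(t-1)}{D_j(t)}.$$

The last term is zero when $v_i(t)=0$. As in their experiments, the initial values are uniform: $x_i(0)=x_0$ and $y_{ij}(0)=y_0$, for fixed $x_0,y_0\in(0,1)$.

A *schedule* is a sequence of rates $\alpha_t\in[0,1/2]$. It is *preset* if it is deterministic, and *adaptive* if $\alpha_t$ is a function of $V(1),\dots,V(t-1)$. In the lower bound, either kind may depend on the distribution of the cases and on the length of the run. The *error* of an estimate $y$ is $\max_{i,j}|y_{ij}-c_{ij}|$, and $\mathrm{err}(t)$ denotes the error of $y(t)$.

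Since $y_{ij}(t-1)\le D_j(t)$ when $v_i(t)=1$, the rules preserve $0<w_{ij}<x_i<1$. To express them in terms of $y_{ij}$, put

$$J_i(t)=\ln\Big(1+\frac{\alpha_t}{(1-\alpha_t)x_i(t-1)}\Big),\qquad \beta_i(t)=1-e^{-J_i(t)}.$$

Both quantities are determined before case $t$ arrives. Direct substitution gives

$$\ln x_i(t)=\ln x_i(t-1)+\ln(1-\alpha_t)+v_i(t)J_i(t),\tag{1}$$

$$y_{ij}(t)=\begin{cases}y_{ij}(t-1)&\text{if }v_i(t)=0;\\ y_{ij}(t-1)\Big[1+\beta_i(t)\Big(\dfrac{v_j(t)}{D_j(t)}-1\Big)\Big]&\text{if }v_i(t)=1.\end{cases}\tag{2}$$

We write $E_t$ for expectation conditional on the cases before $t$, and $\Delta$ for the change produced by one case.

## 3 The Lower Bound

In this section we construct the example and show that no schedule learns it quickly.

### 3.1 A Four-Node Network

For $0<\rho\le p\le0.01$, let $H(\rho,p)$ be the bipartite network with roots $v_1,v_2,v_3$ and one effect $v_4$, where

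$$p_1=p_2=1-\rho,\quad p_3=p,\qquad c_{14}=3/4,\quad c_{24}=0,\quad c_{34}=3/4.$$

Thus $v_1$ is a common cause, $v_2$ is an irrelevant node that nearly always accompanies it, and $v_3$ is a rare cause. The covariance matrix of the roots is diagonal with entries at least $\rho/2$, so $H(\rho,p)\in\mathcal N(\rho/2)$.

We use only the following properties of the cases, each of which is immediate for this network.

- (C1) $P(V=(1,1,0,1))\ge0.7$.
- (C2) $P(v_1v_2=0)\le3\rho$.
- (C3) $P(v_3=1)\le2p$ and $P(v_3=1,\ v_4=0)\ge p/20$.
- (C4) $P(v_3=1,\ v_1v_2=0)\le2\rho p$.

For the rest of this section, the cases are independent draws from any distribution with these properties. We abbreviate $y_{k4},w_{k4},D_4$ to $y_k,w_k,D$, and put $A_t=\alpha_1+\dots+\alpha_t$.

### 3.2 Analysis of Arbitrary Schedules

The first lemma shows that the competition between $v_1$ and $v_2$ remains undecided until $A_t$ is of order $1/\rho$.

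**Lemma 1:** For each $\delta\in(0,1)$ there is $a>0$, depending only on $\delta,x_0,y_0$, such that the following holds for $\rho\le a$ and every adaptive schedule. With probability at least $1-\delta$, we have $y_1(t)\le1.1\,y_2(t)$ for all $t$ with $A_t\le a/\rho$.

Meanwhile, $x_3$ decays between occurrences of $v_3$, which makes $J_3$ large. By Eq. (2), a case with $v_3=1$ and $v_4=0$ lowers $\ln y_3$ by exactly $J_3$. The next lemma shows that no schedule avoids these losses.

**Lemma 2:** For every adaptive schedule and $h\ge1$, with probability at least $1-2e^{-h}$,

$$\sum_{l\le t}v_3(l)(1-v_4(l))J_3(l)\ \ge\ \frac{A_t}{240}-\frac{2h}{p}\qquad\text{for all }t.$$

In contrast, a case with $v_3=v_4=1$ raises $\ln y_3$ by at most $\ln(1/D)$, however large $J_3$ is. The third lemma bounds these gains.

**Lemma 3:** Let $G$ be the sum of $\ln(1/D(t))$ over those $t\le T$ with $v_1(t)=v_2(t)=v_3(t)=1$. Then $E[G]\le CpT$ for a preset schedule, and $E[G]\le CpT\ln(T+2)$ for an adaptive one, where $C$ depends only on $x_0,y_0$.

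Together the three lemmas give the main result.

**Theorem 1:** For each $\delta\in(0,1)$ there is $\eta\in(0,1)$, depending only on $\delta,x_0,y_0$, with the following property. Suppose that $p\le0.01$, $0<\rho\le\eta p$, and (C1)–(C4) hold. Apply Rules 1 and 2 to $T$ cases, where

$$T\le\frac{\eta}{\rho p}\ \text{ for a preset schedule},\qquad T\le\frac{\eta}{\rho p\ln(1/\rho)}\ \text{ for an adaptive schedule}.$$

Then, with probability at least $1-\delta$, every $t\le T$ satisfies

$$y_1(t)\le1.1\,y_2(t)\qquad\text{or}\qquad y_3(t)\le e^{-\eta/\rho}.\tag{3}$$

On this event, every convex combination of $y(0),\dots,y(T)$ differs from $(3/4,0,3/4)$ by more than $1/8$ in some coordinate.

**Proof:** Take $a$ from Lemma 1 for failure probability $\delta/4$. Let $h=\ln(8/\delta)$, and require $\eta\le\min(a,\delta/8)$. Each of the following four events then fails with probability at most $\delta/4$.

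The first two are the events of Lemmas 1 and 2. The third is that none of the $T$ cases has both $v_3=1$ and $v_1v_2=0$. By (C4), it fails with probability at most $2\rho pT\le2\eta$. The fourth is $G\le C'\eta/\rho$, for a suitable $C'$ depending only on $\delta,x_0,y_0$. This follows from Lemma 3 and Markov's inequality, since $T\le\rho^{-2}$ gives $\ln(T+2)\le3\ln(1/\rho)$.

Assume all four events and let $t\le T$. If $A_t\le a/\rho$, the first alternative in Eq. (3) holds. Otherwise, Eq. (2) and $1/p\le\eta/\rho$ give

$$\ln y_3(t)\ \le\ G-\frac{A_t}{240}+\frac{2h}{p}\ \le\ \frac{(C'+2h)\eta-a/240}{\rho}.$$

This is at most $-\eta/\rho$ if we also require $\eta\le a/(240(C'+2h+1))$.

Finally, $\eta/\rho\ge1/p\ge100$, so either alternative implies $y_1-y_2+y_3\le1.1$. Convex combinations inherit this inequality. At $(3/4,0,3/4)$ the left side equals $1.5$, so some coordinate is wrong by at least $0.4/3>1/8$. $\square$

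Eq. (3) describes a failure to learn the structure as well as the strengths. At every moment, either the absent link looks nearly as strong as a genuine one, or another genuine link has been driven exponentially close to zero.

The failure does not depend on the target having a zero strength. Conditions (C1)–(C4) still hold if $c_{24}$ is changed to $0.1$, and the same argument then gives an error of at least $0.1$.

## 4 Matching Upper Bounds

In this section the target is any network in $\mathcal N(\lambda)$. The letter $C$ denotes positive constants that may change from line to line. They depend only on $n,\gamma,x_0,y_0$ and the number $\tau$ introduced below, and never on $\lambda$, $T$ or the learning rate.

It suffices to treat one non-root $v_j$ at a time. Write $y_k,c_k,D$ for $y_{kj},c_{kj},D_j$, and put $d=j-1$. We call $u=(v_1,\dots,v_d)$ the *pattern* of a case, and call $k$ *active* if $u_k=1$. Let $D^*=P(v_j=1\mid u)$.

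Following Neal[10], let $s(y)=-\ln(1-y)$, so that $s(D)=\sum_ku_ks(y_k)$. Put $M=1+n\ln(1/\gamma)$, so that $s(D^*)\le M-1$. We work with $\theta_k=\ln y_k$, and define

$$S(\sigma)=\begin{cases}\min\{s(e^\sigma),M\}&\text{if }\sigma<0;\\ M&\text{if }\sigma\ge0,\end{cases}\qquad \phi_k(\theta_k)=\int_{\ln c_k}^{\theta_k}\big(S(\sigma)-s(c_k)\big)\,d\sigma,$$

with $\ln0=-\infty$. The function $S$ is nondecreasing, has Lipschitz constant $e^M$, and satisfies $S(\sigma)\le e^{M+\sigma}$. Hence $\phi_k$ is finite, non-negative and convex on the real line.

Let $f$ be the vector with entries $f_k=\phi_k'(\theta_k)$, and let $|f|$ be its Euclidean norm. Then

$$|y_k-c_k|\le|f_k|\le M,\qquad \phi_k(\theta_k+b)\le\phi_k(\theta_k)+f_kb+e^Mb^2\quad\text{for all real }b.\tag{4}$$

The first inequality holds because $s'\ge1$, and because $f_k\ge1$ when $s(y_k)>M$. The next lemma relates $f$ to the mean direction of an update.

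**Lemma 4:** Fix $0<\tau\le\gamma/2$ and let $R=D^*/\max(D,\tau)-1$. For every pattern with $D^*>0$,

$$R\,(f\cdot u)\le-(f\cdot u)^2/C\qquad\text{and}\qquad|R|\le C|f\cdot u|.$$

### 4.1 Learning With a Constant Rate

The step $\beta_k$ in Eq. (2) fluctuates with $x_k$ and is occasionally large. We account for this by giving the Liapunov function a second part, built from $\psi_k(x)=x-p_k-p_k\ln(x/p_k)\ge0$.

**Lemma 5:** There are constants $C_0,C_1$ such that, for Rules 1 and 2 with a constant rate $0<\alpha\le\lambda/C_0$, the function

$$L=\sum_{k\le d}\big[p_k\phi_k(\theta_k)+C_1\psi_k(x_k)\big]$$

satisfies $E_t[\Delta L]\le-\alpha\lambda|f(t-1)|^2/C+C\alpha^2$.

**Theorem 2:** For every network in $\mathcal N(\lambda)$, every constant rate $\alpha\in(0,1/2]$ and every $T\ge1$, Rules 1 and 2 satisfy

$$\frac1T\sum_{t=0}^{T-1}E[\mathrm{err}(t)^2]\le C\Big(\frac\alpha\lambda+\frac1{\alpha\lambda T}\Big).$$

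**Proof:** If $\alpha>\lambda/C_0$, the bound follows from $\mathrm{err}\le1$. Otherwise, sum the inequality of Lemma 5 over $t=1,\dots,T$ and take expectations. We have $L\ge0$ always, and $L\le C$ initially because $\psi_k(x_0)\le1+\ln(1/x_0)$. Hence $\alpha\lambda\sum_{t<T}E|f(t)|^2\le C(1+\alpha^2T)$. Now apply Eq. (4) and add over the non-roots. $\square$

### 4.2 Learning With a Gated Rule

The losses in Lemma 2 arise because $x_i$ and $w_{ij}$ decay while $v_i$ is absent. We therefore discard both variables and update $y_{ij}$ directly, by a fixed step, in the cases where $v_i$ occurs. For a fixed $\tau\in(0,\gamma/2]$, define

$$\text{Rule 3:}\quad y_{ij}(t)=y_{ij}(t-1)+\beta v_i(t)\Big(v_j(t)\frac{y_{ij}(t-1)}{\max(D_j(t),\tau)}-y_{ij}(t-1)\Big).$$

This rule keeps the competition among potential parents, has the same order of cost per case, and preserves $0<y_{ij}<1$.

**Theorem 3:** For every network in $\mathcal N(\lambda)$, every $\beta\in(0,1/2]$ and every $T\ge1$, Rule 3 satisfies

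$$\frac1T\sum_{t=0}^{T-1}E[\mathrm{err}(t)^2]\le C\Big(\beta+\frac1{\beta\lambda T}\Big).$$

The first term no longer contains $\lambda$. The reason is that Rule 3 can be written as

$$\Delta\theta=\ln(1+\beta r)\,u,\qquad r=\frac{v_j}{\max(D,\tau)}-1,\tag{5}$$

so each case moves $\theta$ exactly along its own pattern. The noise from frequent patterns stays within their span. To use this, we need a Liapunov function that is constant along that span.

**Lemma 6:** Let $Z\subseteq\mathbb R^d$ be a subspace spanned by binary vectors, let $\Pi$ be the orthogonal projection onto $Z$, and let

$$\Psi(\theta)=\inf_{z\in Z}\sum_k\phi_k(\theta_k+z_k).$$

For every $\theta$ there is a vector $\hat f$ with $-s(c_k)\le\hat f_k\le M$ such that

$$|\hat f-f|\le C|\Pi f|,\qquad\Psi(\theta+b)\le\Psi(\theta)+\hat f\cdot b+e^M|b|^2\quad\text{for all }b\in\mathbb R^d.$$

**Proof of Theorem 3:** Choose patterns $u^1,\dots,u^d$ in turn, taking $u^m$ to be a most probable pattern outside $Z_m=\mathrm{span}(u^1,\dots,u^{m-1})$. Let $\pi_m$ be its probability. For a unit vector $b$ orthogonal to $Z_m$, we have $\lambda\le E(b\cdot u)^2\le d2^d\pi_m$. Thus $\pi_m\ge\lambda/C$.

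Fix $m$ and apply Lemma 6 with $Z=Z_m$. By Eq. (5), a pattern in $Z_m$ leaves $\Psi$ unchanged. For any other pattern, $-1\le r\le1/\tau$ and $E_t[r\mid u]=R$, so

$$E_t[\Delta\Psi\mid u]\le\beta R\,(\hat f\cdot u)+C\beta^2.$$

We claim that

$$R\,(\hat f\cdot u)\le-(f\cdot u)^2/C+C|\Pi f|^2.\tag{6}$$

If $D^*>0$, Lemmas 4 and 6 bound the left side by $-(f\cdot u)^2/C+C|f\cdot u||\Pi f|$. The arithmetic-geometric mean inequality then gives Eq. (6). If $D^*=0$, then $R=-1$ and $c_k=0$ for all active $k$, so $0\le\hat f\cdot u\le nM$. The left side is then at most $-(\hat f\cdot u)^2/(nM)$, and $(\hat f\cdot u)^2\ge(f\cdot u)^2/2-C|\Pi f|^2$. This proves the claim.

At most $2^d$ patterns lie outside $Z_m$, and each has probability at most $\pi_m$. Keeping the negative term only for $u^m$, we obtain

$$E_t[\Delta\Psi]\le\beta\pi_m\big[-(f\cdot u^m)^2/C+C|\Pi f|^2+C\beta\big].$$

There are only finitely many sets of binary vectors. Hence $|\Pi f|^2\le C\sum_{l<m}(f\cdot u^l)^2$ and $|f|^2\le C\sum_{l\le d}(f\cdot u^l)^2$, with constants depending only on $n$.

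Let $F_m=T^{-1}\sum_{t<T}E(f(t)\cdot u^m)^2$. Since $\Psi\ge0$ always and $\Psi\le C$ initially, summing over time gives

$$F_m\le C\Big(\beta+\frac1{\beta\lambda T}+\sum_{l<m}F_l\Big).$$

Induction on $m$ bounds every $F_m$ by $C(\beta+1/(\beta\lambda T))$. Eq. (4) completes the proof. $\square$

### 4.3 The Number of Cases Required

We say that a method *succeeds* on a network if its output has error at most $1/8$ with probability at least $0.9$. For the rules above, the output may be any convex combination of the iterates, with weights that may depend on the data. This includes every way of deciding when to stop within the $T$ cases.

**Corollary 1:** For fixed $n,\gamma,x_0,y_0,\tau$ and $\lambda\to0$, the least number of cases with which a method succeeds on all of $\mathcal N(\lambda)$ is as given in Table 1.

Table 1. Worst-case number of cases.

| Method | Lower bound | Upper bound |
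|---|---|---|
| Rules 1 and 2, best preset schedule | $\Omega(\lambda^{-2})$ | $O(\lambda^{-2})$ |
| Rules 1 and 2, best adaptive schedule | $\Omega(\lambda^{-2}/\ln(1/\lambda))$ | $O(\lambda^{-2})$ |
| Rule 3, suitable constant $\beta$ | $\Omega(\lambda^{-1})$ | $O(\lambda^{-1})$ |
| Best of all methods | $\Omega(\lambda^{-1})$ | $O(\lambda^{-1})$ |

**Proof:** For the upper bounds, output the mean of $y(0),\dots,y(T-1)$. Take $\alpha$ to be a small multiple of $\lambda$ in Theorem 2, or $\beta$ to be a small constant in Theorem 3, and apply the inequalities of Jensen and Markov.

The first two lower bounds follow from Theorem 1 with $\delta=1/2$, applied to $H(2\lambda,2\lambda/\eta)$.

For the last two, compare $H(2\lambda,2\lambda)$ with the same network without the link from $v_3$. If $T\le1/(4\lambda)$, then with probability at least $1/2$ the node $v_3$ never occurs. Given this event, the data have the same distribution under both networks. No output is within $1/8$ of both, so any method fails on one of them with probability at least $1/4$. $\square$

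Theorem 1 also bears on the question of repeating a fixed database.

**Corollary 2:** Fix $\delta\in(0,1/2]$. For all large $N$ there is a four-node network such that a database $\Gamma$ of $N$ independent cases has the following two properties.

1) A single pass of Rule 3 through $\Gamma$ succeeds.

2) With probability at least $1-\delta$ over $\Gamma$, Rules 1 and 2, fed with independent uniform draws from $\Gamma$, need $\Omega(N^2)$ presentations to succeed under every preset schedule.

**Proof:** Take $\eta$ from Theorem 1, and use $H(\rho,p)$ with $\rho=K/N$ and $p=\rho/\eta$, where $K$ is a large constant. With $\lambda=\rho/2$ we have $\lambda N=K/2$, so Theorem 3 gives the first property.

Now consider the empirical distribution of $\Gamma$. By Chebyshev's inequality, it violates (C1) with probability $O(1/N)$, and (C2) or (C3) with probability $O(1/K)$. It can violate (C4) only if some case has $v_3=1$ and $v_1v_2=0$, which has probability at most $2\rho pN=2K^2/(\eta N)$. So all four conditions hold with probability at least $1-\delta$. Theorem 1 then applies to every $T\le\eta/(\rho p)=\eta^2N^2/K^2$. $\square$

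## 5 Comparisons With Some Related Work

In this section we relate the results to the analysis of online EM and to other incremental rules. Peng and Zhou[12] analyze convergence in epoch mode and study the sequential mode by experiment. They give no bound on the number of cases. Our results do not conflict with their experiments, since the gap in Table 1 concerns the limit of small $\lambda$.

The closest general theory is that of Cappé and Moulines[2]. Rules 1 and 2 are their recursion when the hidden data are the causation events. They prove convergence and, with averaging, asymptotic efficiency, for a fixed distribution as the number of cases grows. Theorem 1 shows that the wait for this regime can be quadratic in the number of cases that another learner needs, whatever preset schedule is used.

Karimi, Miasojedow, Moulines and Wai[8] give a finite-time bound of order $\ln T/\sqrt T$ on the squared mean update of a regularized online EM algorithm, assuming a smooth Liapunov function. They also give a lower bound for their general stochastic approximation scheme. Our bounds concern the error in the parameters of the unregularized rule, and they separate that rule from the best learner.

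It is classical that batch EM is slow when most of the information is missing[4], and Lemma 1 is a form of that effect. Dwivedi et al.[5] analyze slow convergence for over-specified mixtures. Such slowness by itself only forces $A_T$ to be large, which large rates could achieve with few cases. The new ingredient is Lemma 2, which shows that large rates destroy a rare link.

Lower bounds for schedules are known for the last iterate of stochastic gradient descent on least squares[6]. There, averaging removes the loss, and knowing the length of the run removes most of it. Neither helps in Theorem 1.

The idea of updating a conditional probability in proportion to the occurrence of its condition is not new. It appears in the synaptic rule of Levy and Burger[9], in the on-line rules of Bauer, Koller and Singer[1], and in Voting EM[3]. Rule 3 applies it to the competitive update of Peng and Zhou. Our contribution is the guarantee in Theorem 3.

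The proofs in Section 4 follow the usual pattern for multiplicative updates[7] and stochastic mirror descent[11]. The sign argument in Lemma 6 is the one behind Stewart's bound on scaled projections[13].

## 6 Conclusions

For noisy-or networks of bounded size with non-zero strengths bounded away from 0 and 1, the Hebbian method needs, in the worst case and at fixed accuracy, the square of the optimal number of cases. Among rates of at most $1/2$, no preset schedule improves on a constant rate by more than a constant factor. A gated rule removes the loss.

Several questions remain. A logarithmic gap is left for adaptive schedules. The lower bound does not cover separate rates for different nodes, or rates chosen after seeing the current case. The upper bounds concern time averages rather than the last iterate, and the constants obtained here grow at least exponentially with $n$. Finally, we do not know whether Rule 3 needs the lower limit $\tau$, which the proof uses to bound the steps.

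## Appendix

**I. *Proof of Lemma 1.*** Let $b_t$ be the indicator of $V(t)=(1,1,0,1)$, and let $e_t$ be the indicator of $v_1(t)v_2(t)=0$. Define

$$m_t=(1-\alpha_t)m_{t-1}+\alpha_tb_t,\qquad z_t=(1-\alpha_t)z_{t-1}+\alpha_te_t,$$

with $m_0=x_0y_0$ and $z_0=0$. Then $0<m_t<1$. When $b_t=1$ we have $D(t)\le y_1(t-1)+y_2(t-1)$, so Rule 2 gives $w_1(t)+w_2(t)\ge m_t$ by induction. Since $y_k\ge w_k$, it follows that

$$\max(w_1(t),w_2(t))\ge m_t/2,\qquad\text{and}\qquad D(t)\ge m_{t-1}/2\ \text{ when }e_t=0.\tag{7}$$

If $b_t=0$, then $\Delta(1/m)\le2\alpha_t/m_{t-1}$. If $b_t=1$, then $\Delta(1/m)\le-\alpha_t(1-m_{t-1})/m_{t-1}$. By (C1),

$$E_t\Big[\frac1{m_t}-\frac1{m_{t-1}}\Big]\le\alpha_t\Big(1-\frac1{10m_{t-1}}\Big).\tag{8}$$

Let $\sum'$ denote summation over the $t\ge1$ with $A_t\le a/\rho$. These times form an initial segment, and whether $t$ belongs to it is known before case $t$. Summing Eq. (8), first up to a finite time and then by monotone convergence, gives

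$$E\sum{}'\frac{\alpha_t}{m_{t-1}}\le10\Big(\frac a\rho+\frac1{m_0}\Big).$$

Put $U_1=\sum'\alpha_te_t/m_{t-1}$ and $U_2=\sum'\alpha_tz_{t-1}/m_{t-1}$. By (C2) and $\rho\le a$, we have $E[U_1]\le60a/m_0$.

Next, $m_t\ge(1-\alpha_t)m_{t-1}$ always, and $m_t\ge m_{t-1}$ when $b_t=1$. Hence

$$\frac{z_t}{m_t}\le(1-\alpha_tb_t)\frac{z_{t-1}}{m_{t-1}}+\frac{2\alpha_te_t}{m_{t-1}}.$$

Summing gives $\sum'\alpha_tb_tz_{t-1}/m_{t-1}\le2U_1$, so $E[U_2]\le3E[U_1]$ by (C1). Take $a=\delta m_0x_0^2/24000$. By Markov's inequality, with probability at least $1-\delta$,

$$U_1+U_2\le x_0^2/100.$$

Assume this, and consider only times in the initial segment. Let $\bar x_t=(1-\alpha_t)\bar x_{t-1}+\alpha_t$ with $\bar x_0=x_0$, so that $\bar x_t\ge x_0$. For $k=1,2$,

$$0\le\bar x_t-x_k(t)\le z_t\le U_1\le x_0/100.$$

Thus $x_k\ge0.99x_0$, $|x_1-x_2|\le z_t$, and $x_2/x_1\le1/0.99$.

Let $\Lambda=\ln(\max(w_1,w_2)/w_2)$, which is initially zero. There are three kinds of cases.

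1. If $v_1v_4=0$, then $w_1$ is multiplied by $1-\alpha_t$ and $w_2$ by at least as much. So $\Delta\Lambda\le0$.
2. If $v_1=v_4=1$ and $v_2=0$, the new value of $w_1/w_2$ is at most the old value of $(w_1+2\alpha_t)/w_2$. By Eq. (7), $\Delta\Lambda\le4\alpha_te_t/m_{t-1}$.
3. If $v_1=v_2=v_4=1$, each $w_k$ with $k=1,2$ is multiplied by $1-\alpha_t+\alpha_t/(x_kD)$, where $x_k=x_k(t-1)$. By Eq. (7),
$$\Delta\Lambda\le\frac{2\alpha_t|x_1-x_2|}{x_1x_2D}\le\frac{5\alpha_tz_{t-1}}{x_0^2m_{t-1}}.$$

Therefore $\Lambda\le5(U_1+U_2)/x_0^2\le0.05$, and $y_1/y_2=(w_1/w_2)(x_2/x_1)\le e^{0.05}/0.99<1.1$. $\square$

**II. *Proof of Lemma 2.*** Put $Q=1/p\ge100$, $K_t=\min(J_3(t),Q)$ and $q_t=\min(-\ln x_3(t),Q)$. We first show that

$$\alpha_t\le q_t-q_{t-1}+v_3(t)K_t+2pK_t.\tag{9}$$

Let $\ell=-\ln x_3(t-1)$. By Eq. (1), $-\ln x_3(t)\ge\ell+\alpha_t-v_3(t)J_3(t)$. It follows that

$$q_t\ge\min(\ell+\alpha_t,Q)-v_3(t)K_t.$$

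(When $v_3(t)=1$ and $J_3(t)>Q$, the right side is at most zero, while $q_t\ge0$.)

If $\ell\le Q/2$, the minimum equals $q_{t-1}+\alpha_t$, which proves Eq. (9). If $\ell>Q/2$, the minimum is at least $q_{t-1}$, and concavity gives

$$J_3(t)\ge\ln(1+\alpha_te^\ell)\ge\alpha_t\ln(1+e^\ell)\ge\alpha_tQ/2.$$

Then $2pK_t\ge\alpha_t$, and Eq. (9) holds again.

Let $B_t=p\sum_{l\le t}K_l$. Summing Eq. (9),

$$A_t\le Q+\sum_{l\le t}v_3(l)K_l+2B_t.\tag{10}$$

The number $k_t=pK_t$ lies in $[0,1]$ and is known before case $t$. On this interval, $e^k-1\le2k$ and $1-e^{-k}\ge k/2$. Hence (C3) gives

$$E_t\big[e^{v_3k_t}\big]\le e^{4pk_t},\qquad E_t\big[e^{-v_3(1-v_4)k_t}\big]\le e^{-pk_t/40}.$$

So the exponentials of $\sum_{l\le t}(v_3(l)-4p)k_l$ and of $\sum_{l\le t}\big(p/40-v_3(l)(1-v_4(l))\big)k_l$ are non-negative supermartingales starting at 1. By the maximal inequality, each ever exceeds $e^h$ with probability at most $e^{-h}$. Outside these two events, for all $t$,

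$$\sum_{l\le t}v_3(l)K_l\le4B_t+hQ,\qquad\sum_{l\le t}v_3(l)(1-v_4(l))K_l\ge\frac{B_t}{40}-hQ.$$

The first inequality and Eq. (10) give $B_t\ge(A_t-(1+h)Q)/6$. Substituting this into the second, and using $J_3(l)\ge K_l$ and $h\ge1$, proves the lemma. $\square$

**III. *Proof of Lemma 3.*** By Eq. (7), $G\le\sum_{t\le T}v_3(t)\ln(2/m_{t-1})$. By (C3) and Jensen's inequality,

$$E[G]\le2p\sum_{t\le T}\ln\big(2E[1/m_{t-1}]\big).$$

For a preset schedule, Eq. (8) gives $E[1/m_t]\le(1-\alpha_t/10)E[1/m_{t-1}]+\alpha_t$, so $E[1/m_t]\le\max(10,1/m_0)$. For an adaptive schedule it gives $E[1/m_t]\le1/m_0+t$. Both claims follow. $\square$

**IV. *Proof of Lemma 4.*** We have $\gamma\le D^*\le1-e^{1-M}$. Suppose first that $s(y_k)>M$ for some active $k$. Then $1\le f\cdot u\le nM$. Also $D\ge1-e^{-M}\ge D^*+e^{-M}$, so $-1\le R\le-e^{-M}$. Both claims follow.

Otherwise $f\cdot u=s(D)-s(D^*)$. By the mean value theorem, this is $D-D^*$ times a factor in $[1,e^{nM}]$. Since $\tau\le D^*/2$, the number $-R$ is $D-D^*$ times a factor in $[1/2,1/\tau]$. Both claims follow again. $\square$

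**V. *Proof of Lemma 5.*** In this proof, set $\tau=\gamma^2/(48ne^M)$ and $C_0=2/\tau$. Put

$$\xi_k=p_kJ_k/\alpha,\qquad g_k=\xi_k+1/\xi_k-2=(\xi_k-1)^2/\xi_k.$$

These numbers are known before the case arrives. We claim that, for every pattern $u$,

$$E_t\Big[\sum_kp_k\Delta\phi_k\ \Big|\ u\Big]\le-\frac\alpha C(f\cdot u)^2+C\alpha\sum_ku_k\Big(g_k+\frac\alpha{p_k}\Big).\tag{11}$$

Only active coordinates move, so we may assume $u\ne0$. For active $k$, Eq. (2) gives $\Delta\theta_k=\ln(1+\beta_kr)$, where now $r=v_j/D-1$.

If $v_j=0$, then $\Delta\theta_k=-J_k$ and $\Delta\phi_k\le MJ_k$. If $v_j=1$, then $0\le\Delta y_k\le\beta_k\le J_k$, because $y_k\le D$. In that case the bound $S(\sigma)\le e^{M+\sigma}$ gives $\Delta\phi_k\le e^M\Delta y_k-s(c_k)\Delta\theta_k$. In both cases,

$$p_k\Delta\phi_k\le e^M\alpha\xi_k-v_jp_ks(c_k)\ln(1+\beta_kr),\tag{12}$$

and the subtracted term is non-negative. We now distinguish four cases.

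*Case 1: some active $\xi_k$ lies outside $[1/2,2]$.* Then $\sum_ku_kg_k\ge1/2$. Since $\xi_k\le g_k+2$ and $|f\cdot u|\le nM$, both $\sum_ku_k\xi_k$ and $(f\cdot u)^2$ are at most $C\sum_ku_kg_k$. So Eq. (12) implies Eq. (11).

In the remaining cases all active $\xi_k$ lie in $[1/2,2]$. Then, for active $k$,

$$J_k\le2\alpha/p_k\le\tau,\qquad p_kJ_k^2\le4\alpha^2/p_k,\qquad p_k\beta_k\ge p_kJ_k/2\ge\alpha/4.$$

*Case 2: $D^*=0$.* Then $v_j=0$, and $f_k\ge0$ for active $k$. By Eq. (4), $p_k\Delta\phi_k\le-\alpha f_k/2+C\alpha^2/p_k$. Since $f\cdot u\ge(f\cdot u)^2/(nM)$, Eq. (11) follows.

*Case 3: $D^*>0$ and $D<\tau$.* Some active $k$ has $s(c_k)\ge\gamma$, and $v_j=1$ has conditional probability at least $\gamma$. When $v_j=1$ we have $r\ge1/(2\tau)$, so $\ln(1+\beta_kr)\ge\beta_k/(4\tau)$. By Eq. (12), the left side of Eq. (11) is at most

$$\alpha\Big(2ne^M-\frac{\gamma^2}{16\tau}\Big)=-\alpha ne^M.$$

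This suffices because $|f\cdot u|\le nM$.

*Case 4: $D^*>0$ and $D\ge\tau$.* Now $-1\le r\le1/\tau$ and $E_t[r\mid u]=R$. Also $|\Delta\theta_k-J_kr|\le CJ_k^2$ and $|\Delta\theta_k|\le CJ_k$. By Eq. (4), the left side of Eq. (11) is at most

$$\alpha R\,(f\cdot u)+\alpha R\sum_ku_k(\xi_k-1)f_k+C\sum_ku_k\frac{\alpha^2}{p_k}.$$

By Lemma 4, the first term is at most $-\alpha(f\cdot u)^2/C$, and the second is at most $C\alpha|f\cdot u|\sum_ku_k|\xi_k-1|$. Since $(\xi_k-1)^2\le2g_k$ for active $k$, the arithmetic-geometric mean inequality gives Eq. (11).

Average Eq. (11) over $u$, using $E_t(f\cdot u)^2\ge\lambda|f|^2$ and $E[u_k]=p_k$. For some constant $C_1$,

$$E_t\Big[\sum_kp_k\Delta\phi_k\Big]\le-\frac{\alpha\lambda}C|f|^2+C_1\alpha\sum_kp_kg_k+C\alpha^2.\tag{13}$$

It remains to cancel the middle term. By Eq. (1),

$$E_t[\Delta\psi_k]=\alpha(p_k-x_k)-p_k\ln(1-\alpha)-\alpha p_k\xi_k.$$

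We have $-\ln(1-\alpha)\le\alpha+\alpha^2$. Also, the inequality $1/(e^J-1)\ge1/J-1/2$ gives

$$x_k=\frac{\alpha}{(1-\alpha)(e^{J_k}-1)}\ge\frac{p_k}{\xi_k}-\frac\alpha2.$$

Therefore $E_t[\Delta\psi_k]\le-\alpha p_kg_k+2\alpha^2$. Multiplying by $C_1$, summing over $k$, and adding Eq. (13) proves the lemma. $\square$

**VI. *Proof of Lemma 6.*** Choose $z^1,z^2,\dots\in Z$ approaching the infimum, and put $f^l_k=\phi_k'(\theta_k+z^l_k)\in[-s(c_k),M]$. After passing to a subsequence, $f^l$ converges to a vector $\hat f$.

Apply the second part of Eq. (4) at $\theta+z^l$, add over $k$, and let $l\to\infty$. This gives the stated bound on $\Psi(\theta+b)$. For $b\in Z$ we have $\Psi(\theta+b)=\Psi(\theta)$, so $\hat f\cdot b+e^M|b|^2\ge0$ throughout $Z$. Hence $\Pi\hat f=0$.

For $z\in Z$, let $W_z$ be the closed cone of vectors $b$ such that $b_kz_k\ge0$ for all $k$, and $b_k=0$ whenever $z_k=0$. A non-zero $b\in W_z$ has $b\cdot z>0$, so $\Pi b\ne0$. By compactness of the unit sphere, $|b|\le C|\Pi b|$ on $W_z$. The cone depends only on the signs of $z$, and there are finitely many sign patterns and subspaces $Z$. So $C$ can be chosen to depend only on $n$.

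Each $\phi_k'$ is nondecreasing, so $f^l-f\in W_{z^l}$. Thus $|f^l-f|\le C|\Pi(f^l-f)|$, and in the limit $|\hat f-f|\le C|\Pi f|$. $\square$

## References

1. E. Bauer, D. Koller and Y. Singer, "Update Rules for Parameter Estimation in Bayesian Networks", in *Proc. Thirteenth Conf. on Uncertainty in Artificial Intelligence* (1997).

2. O. Cappé and E. Moulines, "On-line Expectation-Maximization Algorithm for Latent Data Models", *Journal of the Royal Statistical Society B*, **71**:593-613 (2009).

3. I. Cohen, A. Bronstein and F. Cozman, "Online Learning of Bayesian Network Parameters", Technical Report, Hewlett-Packard Laboratories (2001).

4. A. Dempster, N. Laird and D. Rubin, "Maximum Likelihood from Incomplete Data via the EM Algorithm", *Journal of the Royal Statistical Society B*, **39**:1-38 (1977).

5. R. Dwivedi, N. Ho, K. Khamaru, M. Jordan, M. Wainwright and B. Yu, "Singularity, Misspecification, and the Convergence Rate of EM", arXiv:1810.00828 (2018).

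6. R. Ge, S. Kakade, R. Kidambi and P. Netrapalli, "The Step Decay Schedule: A Near Optimal, Geometrically Decaying Learning Rate Procedure for Least Squares", in *Advances in Neural Information Processing Systems 32* (2019).

7. J. Kivinen and M. Warmuth, "Exponentiated Gradient versus Gradient Descent for Linear Predictors", *Information and Computation*, **132**:1-63 (1997).

8. B. Karimi, B. Miasojedow, E. Moulines and H.-T. Wai, "Non-asymptotic Analysis of Biased Stochastic Approximation Scheme", in *Proc. Conf. on Learning Theory* (2019).

9. W. Levy and B. Burger, "Electrophysiological Observations which Help Describe an Associative Synaptic Modification Rule", in *Proc. IEEE Intl. Conf. on Neural Networks, IV*, 11-15 (1987).

10. R. Neal, "Connectionist Learning of Belief Networks", *Artificial Intelligence*, **56**:71-113 (1992).

11. A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro, "Robust Stochastic Approximation Approach to Stochastic Programming", *SIAM Journal on Optimization*, **19**:1574-1609 (2009).

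12. Y. Peng and Z. Zhou, "A Neural Network Learning Method for Belief Networks", *International Journal of Intelligent Systems*, **11** (1996).

13. G. Stewart, "On Scaled Projections and Pseudoinverses", *Linear Algebra and Its Applications*, **112**:189-193 (1989).
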